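# LIMITS OF STRONG DUALITY FOR THE POINT-INDEPENDENT WOLFE AND MOND-WEIR DUALS OF MULTIOBJECTIVE PROGRAMMING PROBLEMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tung's strong duality theorems for multiobjective semi-infinite programs with vanishing constraints concern duals that depend on a feasible reference point. We study how far they extend to the duals that do not depend on such a point. For constraints of convex type whose feasible set is compact and not contained in a line, strong duality for all pairs of linear objectives forces the feasible set to be convex. For bounded problems with finitely many rational affine constraint functions, deciding strong duality at all weakly efficient solutions is $\Theta_2^p$-complete for one prescribed linear objective and $\Pi_2^p$-complete for two. When strong duality is required for all linear objectives, the order is reversed: the problem is coNP-complete for two objectives, and $\Theta_2^p$-complete under randomized reductions for one.

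**Keywords.** Computational complexity; Mond-Weir and Wolfe duality; Multiobjective semi-infinite programming; Strong duality; Vanishing constraints.

## 1. INTRODUCTION

Vanishing constraints were introduced in [1] to model restrictions that are switched off on part of the feasible set, and their stationarity theory was developed in [1, 2]. Wolfe and Mond-Weir duals for such programs were proposed in [3], with variants in [4]. The papers [5, 6] carried these duals over to smooth and to nonsmooth multiobjective semi-infinite problems. Each dual in [6] comes in two forms. In the first, the signs of the multipliers are prescribed by a feasible reference point. In the second, which we call point-independent, the sign rules of all feasible points are imposed together. Weak duality is stated for the second form [6, Propositions 4.1 and 4.3], but strong duality only for the first [6, Propositions 4.2 and 4.4]. The difference matters, since only the second form is guaranteed to bound the objective on the whole feasible set. We know of no work that determines when strong duality holds for it, or how hard this is to recognize.

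The closest results that we know come from neighboring fields. Nonconvex multiobjective problems can have efficient solutions that minimize no weighted sum of the objectives [7]. Recognizing integral polyhedra is coNP-complete [8], and the recognition of variables that are constant on the solution set of a constraint system is studied in [9]. The class $\Theta_2^p$ and the counting and ordering arguments that we use for it are due to [10, 11, 12]. Random isolation of a solution comes from [13, 14].

We first show that the point-independent duals are duals of one explicit relaxation. For compact feasible sets of convex type (Definition 2.1) that do not lie in a line, we then prove that strong duality fails for some pair of linear objectives as soon as one vanishing constraint actually switches. For bounded linear problems with $m$ objectives, we obtain the following completeness results.

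| Strong duality is required | $m=1$ | each fixed $m\ge2$ |
|---|---|---|
| at a given point, for a given objective | coNP | coNP |
| at all weakly efficient solutions, for a given objective | $\Theta_2^p$ | $\Pi_2^p$ |
| at all weakly efficient solutions, for all linear objectives | $\Theta_2^p$ (randomized reductions) | coNP |

Strong duality for the point-dependent duals holds at every weakly efficient solution of every problem covered by the table. Thus the difficulty is caused entirely by removing the reference point.

Section 2 fixes the notation and collects the tools. Section 3 contains the relaxation, the convexity result and three examples. Section 4 proves the results in the table.

## 2. PRELIMINARIES

We write $\operatorname{co}A$ for the convex hull of $A$, $e=(1,\dots,1)\in\mathbb R^m$, and $u\prec v$ if $u_i<v_i$ for all $i$. The Clarke subdifferential is denoted by $\partial^C$. For a convex function it is the subdifferential of convex analysis [15]. As in [6], consider the problem (P):

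$$
\begin{aligned}
\mathbb R^m_+-\min\quad & f(x)=(f_1(x),\dots,f_m(x))\\
\text{s.t.}\quad & g_t(x)\le0\ (t\in T),\qquad h_i(x)=0\ (i=1,\dots,q),\\
& H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\ (i=1,\dots,l),
\end{aligned}
$$

with locally Lipschitz data on $\mathbb R^n$. We call $(H_i,G_i)$ a *pair*. The feasible set $\Omega$ is always assumed nonempty. Deleting the constraints $G_iH_i\le0$ gives a larger set, denoted by $\Omega_0$. A point $\bar x$ of a set $C$ is *weakly efficient on* $C$ if no $x\in C$ satisfies $f(x)\prec f(\bar x)$. For $C=\Omega$, it is a *weakly efficient solution* of (P).

Let $\alpha\in\mathbb R^m_+$ with $\sum_i\alpha_i=1$, and let $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, where $\lambda^g\ge0$ has finite support. Put

$$
\Phi_\lambda:=\sum_t\lambda^g_tg_t+\sum_i\lambda^h_ih_i-\sum_i\lambda^H_iH_i+\sum_i\lambda^G_iG_i .
$$

For $x\in\Omega$, the Wolfe dual $(\mathrm D_W(x))$ of [6] maximizes $f(u)+\Phi_\lambda(u)e$ over the set $\Omega_W(x)$ of triples $(u,\alpha,\lambda)$ satisfying

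$$
0\in\sum_i\alpha_i\partial^Cf_i(u)+\sum_t\lambda^g_t\partial^Cg_t(u)+\sum_i\lambda^h_i\partial^Ch_i(u)-\sum_i\lambda^H_i\partial^CH_i(u)+\sum_i\lambda^G_i\partial^CG_i(u), \tag{2.1}
$$

$$
\lambda^H_iH_i(x)\ge0,\qquad \lambda^G_iG_i(x)\le0\qquad(i=1,\dots,l). \tag{2.2}
$$

Condition (2.2) is the sign rule of [6], written without index sets. The Mond-Weir dual $(\mathrm D_{MW}(x))$ maximizes $f(u)$ over the set $\Omega_{MW}(x)$ of those triples in $\Omega_W(x)$ that satisfy, for all indices,

$$
\lambda^g_tg_t(u)\ge0,\quad \lambda^h_ih_i(u)=0,\quad -\lambda^H_iH_i(u)\ge0,\quad \lambda^G_iG_i(u)\ge0 .
$$

The point-independent duals $(\mathrm D_W)$ and $(\mathrm D_{MW})$ have the same objectives and the feasible sets

$$
\Omega_W:=\bigcap_{x\in\Omega}\Omega_W(x),\qquad \Omega_{MW}:=\bigcap_{x\in\Omega}\Omega_{MW}(x).
$$

**Definition 2.1.**

(i) The constraints are *of convex type* if all $g_t$ and $G_i$ are convex, all $h_i$ and $H_i$ are affine, and every $G_i$ that is nonnegative on $\Omega$ is affine.

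(ii) The constraints are *linear* if $T$ is finite, all $g_t,h_i,H_i,G_i$ are affine, and $\Omega_0$ is bounded. The problem (P) is *linear* if, in addition, $f$ is linear.

The last requirement in (i) corresponds to the convexity of $-G_i$ that [6, Proposition 4.3] asks for when $\lambda_i^G<0$.

**Definition 2.2.**

(i) A point $\bar x\in\Omega$ is *attained* if $f(\bar x)$ is the objective value of a feasible point of $(\mathrm D_W)$ or of $(\mathrm D_{MW})$. This is what we mean by strong duality at $\bar x$.

(ii) The constraints are *$m$-exact* if, for every linear $f:\mathbb R^n\to\mathbb R^m$, every weakly efficient solution of (P) is attained.

(iii) An index $i$ *switches* if $G_i(p)>0$ and $H_i(p')>0$ for some $p,p'\in\Omega$.

We use the standard facts on linear programming and on the encoding size of rational polyhedra from [16, Chapters 7, 10 and 13]. A *formula* is a Boolean formula in conjunctive normal form with at least one variable and no empty clause. A literal is identified with the affine function $\xi$ or $1-\xi$ of its variable $\xi$, and a clause $c$ with the sum of its literals. Thus a $0/1$ vector $y$ satisfies $c$ exactly when $c(y)\ge1$.

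The class $\Theta_2^p$ consists of the languages decidable in polynomial time with logarithmically many queries to a satisfiability oracle. It satisfies $\mathrm{NP}\cup\mathrm{coNP}\subseteq\Theta_2^p\subseteq\Pi_2^p$. Deciding whether $\forall y\,\exists z\,\varphi(y,z)$ holds for a formula $\varphi$ is $\Pi_2^p$-complete [17]. The next lemma is a standard normal form; compare [10, 12].

**Lemma 2.1.** *Let $\mathcal L\in\Theta_2^p$. From an input word one can compute in polynomial time formulas $\varphi_j,\psi_j$ $(j=1,\dots,M)$ and a set $B\subseteq\{1,\dots,M\}$ with the following properties.*

(i) *There is exactly one index $j^*$ such that $\varphi_{j^*}$ is satisfiable and $\psi_{j^*}$ is not.*

(ii) *All $\varphi_j$ with $j<j^*$ are unsatisfiable.*

(iii) *The word belongs to $\mathcal L$ if and only if $j^*\in B$.*

*Proof.* We may assume that the oracle machine runs in polynomial time and asks the same number of queries whatever the answers are. List the polynomially many answer sequences lexicographically, with "yes" before "no". For the $j$th sequence, let $\varphi_j$ be satisfiable exactly when all queries answered "yes" are satisfiable. Let $\psi_j$ be satisfiable exactly when some query answered "no" is satisfiable. Let $B$ index the accepting sequences.

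The correct sequence is the only one that satisfies the condition in (i). An earlier sequence first departs from it by a wrong "yes", which gives (ii). Property (iii) is immediate. □

**Lemma 2.2.** [14] *Let $\emptyset\ne F\subseteq\{0,1\}^N$, and choose $\omega_1,\dots,\omega_N$ independently and uniformly in $\{1,\dots,W\}$. With probability at least $1-N/W$, the function $\langle\omega,\cdot\rangle$ has a unique minimizer on $F$.*

## 3. STRONG DUALITY

Let $\Sigma$ be the list of the $3l$ functions $H_i,G_i,-G_i$. For a nonempty set $X\subseteq\Omega$, define

$$
V(X):=\{\sigma\in\Sigma\mid \sigma\le0\text{ on }X\},\qquad
R(X):=\{x\in\Omega_0\mid \sigma(x)\le0,\ \forall\sigma\in V(X)\}.
$$

We abbreviate $V:=V(\Omega)$ and $R:=R(\Omega)$. Then $R(X)\subseteq R$ and $\Omega\subseteq R$. For constraints of convex type, $R$ is convex, so $\operatorname{co}\Omega\subseteq R$.

**Proposition 3.1.**

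(i) *Let the $f_i$ be convex and the constraints be of convex type. If $(u,\alpha,\lambda)$ is feasible for $(\mathrm D_W)$ or $(\mathrm D_{MW})$ with objective value $z$, then $\langle\alpha,f(x)\rangle\ge\langle\alpha,z\rangle$ for all $x\in R$. In particular, every attained point is weakly efficient on $R$.*

(ii) *Let (P) be linear and let $u$ be weakly efficient on $R$. Then some triple $(u,\alpha,\lambda)$ is feasible for both $(\mathrm D_W)$ and $(\mathrm D_{MW})$, and has objective value $f(u)$ in both.*

*Proof.* (i) Since (2.2) holds for all $x\in\Omega$, we have

$$
\lambda^H_i<0\Rightarrow H_i\in V,\qquad \lambda^G_i>0\Rightarrow G_i\in V,\qquad \lambda^G_i<0\Rightarrow -G_i\in V.
$$

Hence every term of $\Phi_\lambda$ is convex, and is nonpositive on $R$. By (2.1), $u$ minimizes $\langle\alpha,f\rangle+\Phi_\lambda$ on $\mathbb R^n$. For $x\in R$, it follows that

$$
\langle\alpha,f(x)\rangle\ge\langle\alpha,f(x)\rangle+\Phi_\lambda(x)\ge\langle\alpha,f(u)\rangle+\Phi_\lambda(u)\ge\langle\alpha,z\rangle .
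$$

The last step is an equality for $(\mathrm D_W)$. For $(\mathrm D_{MW})$ it follows from $\Phi_\lambda(u)\ge0$.

(ii) By separation, $u$ minimizes $\langle\alpha,f\rangle$ on the polytope $R$ for some $\alpha\ge0$ with $\sum_i\alpha_i=1$. Take optimal multipliers of this linear program: $\lambda^g$ and $\lambda^h$, numbers $\mu_i\ge0$ for $H_i\ge0$, and numbers $\nu_\sigma\ge0$ for $\sigma\in V$. Put $\nu_\sigma=0$ for $\sigma\notin V$, and

$$
\lambda^H_i:=\mu_i-\nu_{H_i},\qquad \lambda^G_i:=\nu_{G_i}-\nu_{-G_i}.
$$

Then (2.1) holds. Since $\nu_\sigma\sigma\le0$ on $\Omega$ for every $\sigma$, condition (2.2) holds for every $x\in\Omega$. By complementary slackness, each term of $\Phi_\lambda$ vanishes at $u$. □

**Corollary 3.1.** *Let (P) be linear. A point of $\Omega$ is attained if and only if it is weakly efficient on $R$. If $m=1$, both point-independent duals have optimal value $\min_Rf$.*

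For comparison, let $\bar x$ be a weakly efficient solution of a linear problem. For every $i$, the set $V(\{\bar x\})$ contains $H_i$ or $G_i$, so $\bar x\in R(\{\bar x\})\subseteq\Omega$. The proof of Proposition 3.1(ii), applied to $R(\{\bar x\})$, therefore gives a feasible point of $(\mathrm D_W(\bar x))$ and $(\mathrm D_{MW}(\bar x))$ with value $f(\bar x)$, as in [6, Propositions 4.2 and 4.4]. Thus the point-dependent duals belong to a restriction of (P), whereas the point-independent duals belong to a relaxation.

**Proposition 3.2.** *Suppose that the constraints are of convex type and $m$-exact, and that $\Omega$ is compact.*

(i) *$R=\operatorname{co}\Omega$.*

(ii) *If $m\ge2$ and $\Omega$ is not contained in a line, then no index switches. Consequently $\Omega=R$, and $\Omega$ is convex.*

*Proof.* (i) Let all components of $f$ equal the same linear function. By Proposition 3.1(i), its minimizers on $\Omega$ also minimize it on $R$. Since the function is arbitrary, separation gives $R\subseteq\operatorname{co}\Omega$.

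(ii) Suppose that $G_i(p)>0$ and $H_i(p')>0$ with $p,p'\in\Omega$. Then $H_i(p)=0$, so $H_i$ is not constant on $\Omega$.

Consider the affine functions $\gamma$ with $\gamma<G_i$ on $\Omega$ and $\gamma(p)>0$. They form an open set because $\Omega$ is compact. This set is nonempty: subtract $G_i(p)/2$ from an affine minorant of $G_i$ that is exact at $p$. The restrictions of affine functions to $\Omega$ form a space of dimension at least three. We can therefore choose such a $\gamma$ so that $1,H_i,\gamma$ are linearly independent on $\Omega$.

Put $\pi=(H_i,\gamma)$ and $Y=\pi(\Omega)\subset\mathbb R^2$. The set $Y$ is compact and is not contained in a line. It misses the open positive quadrant, since $H_i(x)>0$ implies $\gamma(x)<G_i(x)\le0$ for $x\in\Omega$. On the other hand, the segment from $\pi(p)$ to $\pi(p')$ meets this quadrant. The quadrant is connected and unbounded, so it contains a boundary point $z$ of $\operatorname{co}Y$. In particular, $z\notin Y$.

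Take a supporting line of $\operatorname{co}Y$ at $z$. On this line, $z$ lies strictly between two points of $Y$. Hence there are affine coordinates $(a,b)$ in the plane, and numbers $a_1,a_2>0$, such that

$$
z=(0,0),\qquad b\ge0\text{ on }Y,\qquad (-a_1,0),\ (a_2,0),\ (0,1)\in Y .
$$

Choose $0<\varepsilon<\min\{a_1,a_2\}$ such that $[-\varepsilon,\varepsilon]\times\{0\}$ misses $Y$. Define

$$
f_1=(b+a/\varepsilon)\circ\pi,\qquad f_2=\dots=f_m=(b-a/\varepsilon)\circ\pi .
$$

Let $\bar x$ minimize $\max\{f_1,f_2\}$ on $\Omega$. Then $\bar x$ is a weakly efficient solution. Writing $\pi(\bar x)=(\bar a,\bar b)$ and comparing with $(0,1)$, we obtain $\bar b+|\bar a|/\varepsilon\le1$. Thus $|\bar a|\le\varepsilon$, and therefore $\bar b>0$.

The point $(\bar a,0)$ belongs to $\operatorname{co}Y$, so it equals $\pi(y)$ for some $y\in\operatorname{co}\Omega\subseteq R$. Then

$$
f(y)=f(\bar x)-\bar be\prec f(\bar x).
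$$

Subtracting $f(0)$ makes $f$ linear and changes none of these comparisons. By Proposition 3.1(i), $\bar x$ is not attained, which contradicts $m$-exactness.

Finally, if no index switches, then $H_i\in V$ or $G_i\in V$ for each $i$. Hence $R\subseteq\Omega$. □

**Corollary 3.2.** *Let the constraints be linear.*

(i) *They are $1$-exact if and only if $R=\operatorname{co}\Omega$, that is, if and only if all vertices of $R$ lie in $\Omega$.*

(ii) *For $m\ge2$, they are $m$-exact if and only if either no index switches, or $\Omega$ lies in a line and $R=\operatorname{co}\Omega$.*

*Proof.* Necessity is Proposition 3.2. For sufficiency we use Corollary 3.1. Part (i) is then clear, and so is the case without switching indices, in which $R=\Omega$. In the remaining case, $R$ is a segment with endpoints in $\Omega$. If $y\in R$ satisfies $f(y)\prec f(\bar x)$, then so does the endpoint reached from $\bar x$ in the direction $y-\bar x$. □

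The first two examples show that Proposition 3.2(ii) needs $m\ge2$, and that the $H_i$ cannot be merely concave.

**Example 3.1.** Let $n=2$, $l=1$, and

$$
g_1=-x_2,\qquad g_2=x_1+x_2-2,\qquad H_1=x_1,\qquad G_1=x_2-1 .
$$

Then $V=\emptyset$, and $R$ is the triangle with vertices $(0,0),(2,0),(0,2)$. These vertices are feasible, so the constraints are $1$-exact, although $\Omega$ is not convex.

For $f=(-x_1,-x_2)$, the point $\bar x=(1/2,1)$ is a weakly efficient solution. It is not attained, since $(3/4,5/4)\in R$. The dual $(\mathrm D_W(\bar x))$ reaches $f(\bar x)$ with $\alpha=(0,1)$ and $\lambda_1^G=1$, but this sign is forbidden by the feasible point $(0,2)$.

**Example 3.2.** In $\mathbb R^2$, take the single pair $H_1=1-\|x\|^2$, $G_1=\|x\|^2-1/4$. Then $\Omega$ is the union of the unit circle and the disc of radius $1/2$.

Let $f$ be linear and let $\bar x$ be a weakly efficient solution. Then $\bar x$ is weakly efficient on the unit disc, because an improving segment can be prolonged to the circle. So $\bar x$ minimizes some $\langle\alpha,f\rangle$ on that disc. The resulting multiplier $\lambda^H_1\ge0$, together with $\lambda_1^G=0$, shows that $\bar x$ is attained. Hence these constraints are $m$-exact for every $m$.

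The third example shows that strong duality can be lost in every discretization of $T$.

**Example 3.3.** Let $m=l=1$, $T=[0,2\pi]$, and

$$
f=-x_2,\qquad g_t=(x_1-1)\cos t+x_2\sin t-1,\qquad H_1=x_1,\qquad G_1=x_2 .
$$

Here $\Omega$ is the lower half of the unit disc centered at $(1,0)$. The optimal value $0$ is reached in both point-independent duals by $u=0$ and $\lambda^G_1=1$, with all other components of $\lambda$ equal to zero.

Now replace $T$ by any finite subset. Then $(0,\varepsilon)$ is feasible for small $\varepsilon>0$, and so is $(1,-1)$. Hence $V=\emptyset$ and $(1,1)\in R$. By Proposition 3.1(i), all values of the point-independent duals are at most $-1$. Yet the primal optimal values tend to $0$ with the mesh size. Indeed, a feasible point with $x_2>0$ has $x_1=0$, and so $x_2\le(1+\cos t)/\sin t$ for every retained $t\in(0,\pi)$.

## 4. COMPLEXITY OF STRONG DUALITY

Throughout this section, (P) is linear with rational coefficients written in binary. The input includes a rational point of $\Omega$, so none of the hardness below comes from deciding feasibility. For fixed $m$, we consider three decision problems.

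- $\mathrm{POINT}_m$: given (P) and a rational $\bar x\in\Omega$, is $\bar x$ attained?
- $\mathrm{FRONT}_m$: given (P), is every weakly efficient solution attained?
- $\mathrm{ALL}_m$: given the constraints, are they $m$-exact?

By Corollary 3.1, $\mathrm{FRONT}_1$ asks whether the duality gap $\min_\Omega f-\min_Rf$ is zero.

The set $\Omega$ is the union of the $2^l$ polytopes

$$
\Omega^J:=\{x\in\Omega_0\mid H_i(x)=0\ (i\in J),\ G_i(x)\le0\ (i\notin J)\},\qquad J\subseteq\{1,\dots,l\}.
$$

**Lemma 4.1.**

(i) *There is a nonempty finite set $X\subseteq\Omega$ of polynomial encoding size with $V(X)=V$.*

(ii) *Consider a property of an instance and a sublist $S$ of $\Sigma$ that belongs to NP or to coNP when $S$ is given. Deciding this property for $S=V$ belongs to $\Theta_2^p$.*

*Proof.* (i) Each $\sigma\notin V$ is positive at a vertex of some $\Omega^J$. Take one such vertex for each $\sigma\notin V$, together with the given feasible point.

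(ii) We use the counting argument of [11]. The statement that at least $j$ members of $\Sigma$ are positive somewhere on $\Omega$ is in NP. Binary search therefore finds $|\Sigma\setminus V|$ with logarithmically many queries. One further query asks for a set $X\subseteq\Omega$ of polynomial size with $|\Sigma\setminus V(X)|=|\Sigma\setminus V|$, together with a certificate of the property, or of its negation, for $S=V(X)$. Every such $X$ has $V(X)=V$. □

We call the constraints *regular* if, at every feasible point, no index has $H_i=G_i=0$, and the gradients of those functions $g_t,h_i,H_i,G_i$ that vanish there are linearly independent. A variable is *frozen* if it is constant on $\Omega$.

**Lemma 4.2.** *Let $\langle a_j,x\rangle\le b_j$ be a finite system with integer coefficients that has a $0/1$ solution. Encode it by the functions $g_j=\langle a_j,x\rangle-b_j-1/2$ and, for each variable $\xi$, the two pairs*

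$$
(\xi,\ 2-3\xi),\qquad(1-\xi,\ 3\xi-1).
$$

*Then $\Omega$ is the set of $0/1$ solutions of the system, and the constraints are regular. Moreover, $R$ consists of the points of $[0,1]^n$ at which all $g_j\le0$ and all frozen variables have their constant values.*

*Proof.* The first pair requires $\xi=0$ or $\xi\ge2/3$. The second requires $\xi=1$ or $\xi\le1/3$. Together they say that $\xi\in\{0,1\}$. At a $0/1$ point, no $g_j$ and no $G_i$ vanishes, while exactly one $H_i$ vanishes for each variable. This gives the first two assertions.

If $\xi$ takes both values on $\Omega$, none of its six functions in $\Sigma$ belongs to $V$. If $\xi$ is frozen, then $\xi\in V$ or $1-\xi\in V$, which fixes its value on $R$. The other members of $V$ that involve $\xi$ are nonpositive at that value. □

### 4.1. Prescribed objectives.

**Proposition 4.1.**

(i) *For every $m\ge1$, $\mathrm{POINT}_m$ is coNP-complete. It remains coNP-hard when $\bar x$ is known to be a weakly efficient solution.*

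(ii) *$\mathrm{FRONT}_1$ is $\Theta_2^p$-complete.*

*Both lower bounds hold for regular constraints.*

*Proof.* By Corollary 3.1 and Lemma 4.1(i), $\bar x$ is not attained exactly when there are a set $X\subseteq\Omega$ of polynomial size and a point $y\in R(X)$ with $f(y)\prec f(\bar x)$. For given $X$, this is decided by linear programming. Hence $\mathrm{POINT}_m\in\mathrm{coNP}$.

Once $V$ is given, $\min_Rf$ is computable in polynomial time, and the existence of $x\in\Omega$ with $f(x)\le\min_Rf$ is in NP. Lemma 4.1(ii) gives $\mathrm{FRONT}_1\in\Theta_2^p$.

For the lower bounds, let $\varphi(y)$ and $\psi(z)$ be formulas in disjoint variables. With two further variables $s,v$, apply Lemma 4.2 to

$$
s\le c(y)\quad(c\in\varphi),\qquad s-v\le c(z)\quad(c\in\psi), \tag{4.1}
$$

and minimize $v-s$. Every $0/1$ point with $s=0$ is feasible. So only $s$ can be frozen, and this happens exactly when $\varphi$ is unsatisfiable.

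The primal optimal value is $-1$ if both formulas are satisfiable, and $0$ otherwise. If $\varphi$ is unsatisfiable, then $s=0$ on $R$, and the minimum on $R$ is $0$. If $\varphi$ is satisfiable, then $R$ contains the point with $s=1$, $v=0$ and all other coordinates $1/2$, so the minimum on $R$ is $-1$. Therefore the duality gap equals

$$
\begin{cases}1,&\text{if $\varphi$ is satisfiable and $\psi$ is not},\\ 0,&\text{otherwise.}\end{cases} \tag{4.2}
$$

(i) Fix an unsatisfiable $\psi$, and let all components of $f$ equal $v-s$. The origin is a weakly efficient solution. By (4.2), it is attained exactly when $\varphi$ is unsatisfiable.

(ii) Let $\mathcal L\in\Theta_2^p$, and apply Lemma 2.1 to an input word. If $B=\{1,\dots,M\}$, output a fixed instance with zero gap. Otherwise take one copy of (4.1) for each $(\varphi_j,\psi_j)$ with $j\notin B$, in disjoint variables, and add the objectives. The origin is feasible. Both $\Omega$ and $R$ are Cartesian products, so the gaps add. By (4.2), the total gap is zero exactly when $j^*\in B$. □

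**Proposition 4.2.** *For every $m\ge2$, $\mathrm{FRONT}_m$ is $\Pi_2^p$-complete. The lower bound holds for regular constraints.*

*Proof.* The set of weakly efficient solutions that are not attained is

$$
E=\{x\in\Omega\mid f(x)\in f(R)+\operatorname{int}\mathbb R^m_+,\ \ f(x)\notin f(\Omega^J)+\operatorname{int}\mathbb R^m_+\text{ for all }J\}.
$$

We claim that $E$, if nonempty, contains a point of polynomial size. Let $C$ be $R$ or a nonempty $\Omega^J$. Then $f(C)+\operatorname{int}\mathbb R^m_+$ is the interior of the polyhedron $f(C)+\mathbb R^m_+$. The vertices of this polyhedron have polynomial size, and hence so does each of its facet inequalities. Membership in $E$ thus depends only on the signs of finitely many affine functions, each of polynomial size. We include the constraint functions of (P) among them.

The points that have the same signs as a given point of $E$ form the relative interior of a polytope contained in $\Omega_0$. Its vertices have polynomial size. The barycenter of a maximal affinely independent set of these vertices proves the claim.

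To certify $E\ne\emptyset$, guess such a point $x$ together with a certificate that it is not attained, as in Proposition 4.1. It remains to check that $x$ is a weakly efficient solution, which is in coNP. Hence $\mathrm{FRONT}_m\in\Pi_2^p$.

For the lower bound, consider a sentence $\forall y\,\exists z\,\varphi(y,z)$. Adding one new universal variable to every clause preserves its truth value, so we may assume that $\varphi$ is satisfiable. With one more variable $v$, apply Lemma 4.2 to

$$
1-v\le c(y,z)\qquad(c\in\varphi).
$$

All $0/1$ points with $v=1$ are feasible, and some point with $v=0$ is feasible. So no variable is frozen. Put $N(y)=\sum_{j\ge1}2^jy_j$ and

$$
f_1=v+N(y),\qquad f_2=\dots=f_m=v-N(y).
$$

For feasible points, $f(y',z',v')\prec f(y,z,v)$ means that $|N(y')-N(y)|<v-v'$. This holds exactly when $y'=y$, $v=1$ and $v'=0$.

If the sentence is true, every weakly efficient solution therefore has $v=0$. Such a point minimizes $f_1+f_2$ on $R$, so it is attained.

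If the sentence is false, choose $y$ such that $\varphi(y,\cdot)$ is unsatisfiable. Then $(y,0,1)$ is a weakly efficient solution. The point $(y,0,1/2)$ lies in $R$ and improves every objective, so $(y,0,1)$ is not attained. □

### 4.2. All linear objectives.

For two or more objectives, Proposition 3.2 provides short certificates of failure.

**Proposition 4.3.** *For every $m\ge1$, $\mathrm{ALL}_m$ is coNP-hard, even for regular constraints. For $m\ge2$, it is coNP-complete.*

*Proof.* Given a formula $\varphi(y)$, apply Lemma 4.2 to

$$
s\le c(y)\quad(c\in\varphi),\qquad y_j\le s\quad(\text{all }j),\qquad v\le s .
$$

The origin is feasible. If $\varphi$ is unsatisfiable, then $\Omega=R=\{0\}$, and the constraints are $m$-exact. Otherwise $v$ is not frozen, so $(y,s,v)=(0,0,1/2)$ lies in $R$. This point violates the inequality $v\le s$, which is valid on $\operatorname{co}\Omega$. By Proposition 3.2(i), the constraints are not $m$-exact.

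Now let $m\ge2$. A certificate of failure consists of

- points $p,p'\in\Omega$ showing that some index switches,
- a nonempty finite set $X\subseteq\Omega$, and
- a point of $R(X)\setminus\operatorname{co}(\Omega\cap\Lambda)$, where $\Lambda$ is the line through $p$ and $p'$.

The endpoints of $\operatorname{co}(\Omega\cap\Lambda)$ are among the zeros on $\Lambda$ of those functions $g_t,h_i,H_i,G_i$ that are not constant on $\Lambda$. So the certificate can be checked in polynomial time.

If the constraints were $m$-exact and a certificate existed, Corollary 3.2(ii) would give $R(X)\subseteq R=\operatorname{co}(\Omega\cap\Lambda)$, a contradiction. Conversely, suppose that they are not $m$-exact. By the same corollary, some index switches, and we may take $p,p'$ to be vertices of polytopes $\Omega^J$. Moreover, $\Omega\not\subseteq\Lambda$ or $R\ne\operatorname{co}\Omega$. In both cases, a vertex of $R$ lies outside $\operatorname{co}(\Omega\cap\Lambda)$. Together with the set $X$ of Lemma 4.1(i), it gives a certificate of polynomial size. □

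For one objective, a reduction has to control the whole convex hull of $\Omega$, although $\Omega$ contains the solutions of formulas about which nothing is known. We place these solutions at rapidly decreasing heights, so that a unique solution of the first satisfiable formula hides all later ones inside the convex hull.

**Lemma 4.3.** *Given formulas $\chi_1,\dots,\chi_K$ with at most three literals per clause and a set $A\subseteq\{1,\dots,K\}$, one can construct in polynomial time linear constraints with $0\in\Omega$ and the following property. Suppose that some $\chi_k$ is satisfiable, and that the first satisfiable formula $\chi_\kappa$ has exactly one satisfying assignment. Then the constraints are $1$-exact if and only if $\kappa\in A$.*

*Proof.* *Step 1. The constraints.* The variables are a height $w$ and $y=(y^1,\dots,y^K)\in\mathbb R^N$, where the block $y^k$ is a separate copy of the variables of $\chi_k$. We impose five groups of constraints.

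(a) For each coordinate $\xi$ of $y$, the pairs $(\xi,1-2\xi)$ and $(1-\xi,2\xi-1)$. They say that $\xi\in\{0,1/2,1\}$.

(b) The inequalities $0\le w\le1/3$ and $w\le c(y^1)$ for $c\in\chi_1$.

Let $\gamma$ be affine with $\gamma\le1$ on $[0,1]^N\times[0,1/3]$. In the presence of (a) and (b), the pair

$$
\bigl(\xi,\ \gamma+4(1-2\xi)\bigr) \tag{4.3}
$$

expresses exactly the implication "$\xi=1/2\Rightarrow\gamma\le0$". The next two groups consist of such pairs.

(c) For all $j\le k$ and all coordinates $\xi$ of $y^k$ and $\eta$ of $y^j$: if $\xi=1/2$, then $\eta-1/2\le0$ and $1/2-\eta\le0$.

(d) For $k=2,\dots,K+1$: if the first coordinate of $y^{k-1}$ equals $1/2$, then $w-3^{-k}\le0$ and $w-c(y^k)\le0$ for $c\in\chi_k$. For $k=K+1$, there are no clause conditions.

(e) For $k\in A$, the pairs

$$
(0,\ w-3^{-k}\ell)\quad\text{for every literal $\ell$ of a variable in $y^k$},
$$

$$
(0,\ w-2\cdot3^{-k}\ell)\quad\text{for every literal $\ell$ of a variable in $y^1,\dots,y^{k-1}$}.
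$$

The pairs in (e) do not change $\Omega$, but they contribute to $\Sigma$. The construction takes polynomial time, and $\Omega_0$ is bounded.

*Step 2. The feasible set.* Say that $y$ has *level* $k\in\{1,\dots,K+1\}$ if all coordinates of $y^1,\dots,y^{k-1}$ equal $1/2$ and all other coordinates are $0$ or $1$. Conditions (a) and (c) hold exactly when $y$ has a level.

At level $k$, conditions (b) and (d) require $0\le w\le3^{-k}$ and $w\le c(y^j)$ for all $c\in\chi_j$ with $j\le k$. For $j<k$, the latter inequalities are automatic, since $c(y^j)\ge1/2$. Hence the feasible heights at level $k$ are

$$
\begin{cases}0\le w\le3^{-k},&\text{if $k=K+1$ or $y^k$ satisfies $\chi_k$},\\ w=0,&\text{otherwise.}\end{cases} \tag{4.4}
$$

In particular, $0\in\Omega$.

*Step 3. The convex hull.* Let $a$ be the unique satisfying assignment of $\chi_\kappa$, and put $\rho=3^{-\kappa}$. Let $Q$ be the set of points $(y,w)\in[0,1]^N\times\mathbb R_+$ such that

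$$
\begin{aligned}
w&\le\rho\,\ell(y)&&\text{for every literal $\ell$ of a variable in $y^\kappa$ with $\ell(a)=1$},\\
w&\le2\rho\,\ell(y)&&\text{for every literal $\ell$ of a variable in $y^1,\dots,y^{\kappa-1}$}.
\end{aligned} \tag{4.5}
$$

We show that $\operatorname{co}\Omega=Q$. Let $C_0=[0,1]^N$. Let $C_1\subseteq C_0$ be the box in which the blocks before $\kappa$ are constantly $1/2$, the block $\kappa$ equals $a$, and the later blocks are unrestricted.

On $Q$ we have $w\le\rho$. For $0\le\theta\le1$, the section of $Q$ at $w=\theta\rho$ is a box. Its sides are

- $[\theta/2,1-\theta/2]$ in the blocks before $\kappa$,
- $[\theta,1]$ or $[0,1-\theta]$ in block $\kappa$, according as the entry of $a$ is $1$ or $0$,
- $[0,1]$ in the later blocks.

This box is $(1-\theta)C_0+\theta C_1$. Therefore

$$
Q=\operatorname{co}\bigl((C_0\times\{0\})\cup(C_1\times\{\rho\})\bigr).
$$

By (4.4), the vertices of $C_0\times\{0\}$ and of $C_1\times\{\rho\}$ are feasible, so $Q\subseteq\operatorname{co}\Omega$.

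Conversely, feasible points with $w=0$ lie in $Q$. A feasible point with $w>0$ has level $k\ge\kappa$. If $k=\kappa$, the uniqueness of $a$ gives $y\in C_1$, and $w\le\rho$, so (4.5) holds. If $k>\kappa$, all literals in (4.5) equal $1/2$ and $w\le\rho/3$, so (4.5) holds again. Thus $\Omega\subseteq Q$.

*Step 4. The relaxation.* Suppose first that $\kappa\in A$. Each inequality in (4.5) has the form $G\le0$ for a pair in (e), and it is valid on $\Omega$. Hence these functions $G$ belong to $V$, and $R\subseteq Q=\operatorname{co}\Omega$. By Corollary 3.2(i), the constraints are $1$-exact.

Suppose next that $\kappa\notin A$. Put $y^\circ=(1/2,\dots,1/2)$ and $z=(y^\circ,\rho)$. Then $z\in\Omega_0$, and $z\notin Q$ by the first line of (4.5). We check that $\sigma(z)\le0$ for every $\sigma\in V$.

If $\sigma$ does not involve $w$, then $\sigma(z)=\sigma(y^\circ,0)\le0$, because $(y^\circ,0)\in\operatorname{co}\Omega$. The only members of $\Sigma$ that involve $w$ are the functions $\pm G$ from (d) and (e).

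A function $G$ from (d) has the form given in (4.3), with $-3\le\gamma\le0$ on $C_0\times\{0\}$. At the vertices of this box, $G$ is positive when $\xi=0$ and negative when $\xi=1$. So neither $G$ nor $-G$ belongs to $V$.

Finally, let $G$ come from (e), with index $k\ne\kappa$ and literal $\ell$. It is negative at a vertex of $C_0\times\{0\}$ with $\ell=1$, so $-G\notin V$. If $k>\kappa$, then $G\ge\rho-2\cdot3^{-k}>0$ at the vertices of $C_1\times\{\rho\}$, so $G\notin V$. If $k<\kappa$, then $G(z)\le\rho-3^{-k}/2<0$.

Hence $z\in R\setminus\operatorname{co}\Omega$, and the constraints are not $1$-exact. □

**Proposition 4.4.** *$\mathrm{ALL}_1$ belongs to $\Theta_2^p$ and is $\Theta_2^p$-hard under randomized reductions. More precisely, for every $\mathcal L\in\Theta_2^p$ and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm maps each word to a single instance of $\mathrm{ALL}_1$ whose answer agrees with membership in $\mathcal L$ with probability at least $1-\varepsilon$.*

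*Proof.* When $V$ is given, the statement that all vertices of $R$ lie in $\Omega$ is in coNP. Membership in $\Theta_2^p$ follows from Corollary 3.2(i) and Lemma 4.1(ii).

For hardness, take $\varphi_1,\dots,\varphi_M$ and $B$ from Lemma 2.1. By adding unused variables, let all $\varphi_j$ have the same number $N$ of variables. Let $W$ be the least power of two with $W\ge\max\{1,N/\varepsilon\}$, and choose $\omega$ as in Lemma 2.2. For $1\le j\le M$ and $0\le r\le NW$, build a circuit for the condition

$$
y\text{ satisfies }\varphi_j\quad\text{and}\quad\langle\omega,y\rangle=r .
$$

Introducing one variable for each gate turns it into a formula $\chi_{j,r}$ with at most three literals per clause and the same number of satisfying assignments. Order these polynomially many formulas lexicographically by $(j,r)$, and let $A$ consist of the positions with $j\in B$.

By Lemma 2.1, the first satisfiable formula is $\chi_{j^*,r^*}$, where $r^*$ is the least weight of a satisfying assignment of $\varphi_{j^*}$. By Lemma 2.2, it has exactly one satisfying assignment with probability at least $1-\varepsilon$. In that event, the constraints of Lemma 4.3 are $1$-exact if and only if $j^*\in B$. □

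**Corollary 4.1.**

(i) *Unless $\mathrm{NP}=\mathrm{coNP}$, neither a zero gap nor a positive gap for the point-independent duals of linear problems with $m=1$ has polynomial-time verifiable certificates of polynomial size.*

(ii) *Unless the polynomial hierarchy collapses, $\mathrm{ALL}_1\notin\mathrm{coNP}$. Under the same assumption, for each $m\ge2$, $\mathrm{ALL}_1$ is strictly harder than $\mathrm{ALL}_m$ under polynomial-time many-one reductions.*

*Proof.* (i) By Proposition 4.1(ii), $\mathrm{FRONT}_1$ is both NP-hard and coNP-hard.

(ii) Suppose that $\mathrm{ALL}_1\in\mathrm{coNP}$. Proposition 4.4, applied to satisfiability, then gives a bounded-error reduction of unsatisfiability to a language in NP. This means that $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [18]. The last assertion follows from Proposition 4.3. □

The constraints in Lemma 4.3 are not regular. We leave open whether Proposition 4.4 holds for regular constraints, and whether its reduction can be made deterministic.

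## REFERENCES

[1] W. Achtziger, C. Kanzow, Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications, Math. Program. 114 (2008), 69-99.

[2] T. Hoheisel, C. Kanzow, Stationary conditions for mathematical programs with vanishing constraints using weak constraint qualifications, J. Math. Anal. Appl. 337 (2008), 292-310.

[3] S.K. Mishra, V. Singh, V. Laha, On duality for mathematical programs with vanishing constraints, Ann. Oper. Res. 243 (2016), 249-272.

[4] Q. Hu, J. Wang, Y. Chen, New dualities for mathematical programs with vanishing constraints, Ann. Oper. Res. 287 (2020), 233-255.

[5] L.T. Tung, Karush-Kuhn-Tucker optimality conditions and duality for multiobjective semi-infinite programming with vanishing constraints, Ann. Oper. Res., doi: 10.1007/s10479-020-03742-1.

[6] L.T. Tung, Karush-Kuhn-Tucker optimality conditions and duality for nonsmooth multiobjective semi-infinite programming problems with vanishing constraints, Appl. Set-Valued Anal. Optim. 4 (2022), 1-26.

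[7] M. Ehrgott, Multicriteria Optimization, 2nd ed., Springer, Berlin, 2005.

[8] C.H. Papadimitriou, M. Yannakakis, On recognizing integer polyhedra, Combinatorica 10 (1990), 107-109.

[9] P. Jonsson, A. Krokhin, Recognizing frozen variables in constraint satisfaction problems, Theoret. Comput. Sci. 329 (2004), 93-113.

[10] K.W. Wagner, Bounded query classes, SIAM J. Comput. 19 (1990), 833-846.

[11] L.A. Hemachandra, The strong exponential hierarchy collapses, J. Comput. System Sci. 39 (1989), 299-322.

[12] M.W. Krentel, The complexity of optimization problems, J. Comput. System Sci. 36 (1988), 490-509.

[13] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986), 85-93.

[14] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987), 105-113.

[15] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

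[16] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[17] L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976), 1-22.

[18] R.B. Boppana, J. Håstad, S. Zachos, Does co-NP have short interactive proofs?, Inform. Process. Lett. 25 (1987), 127-132.
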